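# The Minimax Rate of Convex Model Design for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A designer tunes the rewards and transitions of a Markov decision process (MDP), and an entropy-regularized agent responds optimally. For a convex design loss, Chen et al. (2022a) proved an $O(T^{-1/2})$ rate after $T$ design updates, with constants that grow with the agent's inverse temperature $\epsilon$. We determine the optimal rate. With effective horizon $H=1/(1-\gamma)$ and the other constants fixed, the minimax error of deterministic methods is
$$\Theta\left(\min\left\{\frac1{\sqrt T},\ \frac{\epsilon^2H^3\log H}{T^2}\right\}\right),$$
uniformly over $\epsilon\ge1$, $H\ge2$ and $T\ge1$. The first term involves neither the temperature nor the horizon. Our algorithm attains this rate at its last iterate, with an inner loop whose length does not depend on $T$. When the designer maximizes a total reward, the second term improves to $\epsilon H^2/T^2$ up to one logarithm, and we prove a corresponding lower bound.

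## 1. Introduction

An agent that plans in an MDP optimizes its own return, which may differ from the welfare of the system around it. A designer who controls some parameters of the model can try to bring the two into line.

Consider a grid operator and the owner of a battery. The owner decides when to charge and when to sell. The operator sets tariffs, which change the owner's rewards, and curtailment rules, which change the transitions. If the owner is patient and nearly rational, a tiny change of design can overturn the whole charging plan. Such an owner seems very hard to steer by gradient steps.

Chen et al. (2022a) modeled problems of this kind as bilevel programs over a regularized MDP. Their convergence theorem (Theorem 5.4 there) gives the rate $O(T^{-1/2})$ for a convex design loss. It uses a step size of order $\epsilon^{-2}$, so the guarantee deteriorates as the agent becomes rational. This raises a question: *how many design updates are necessary, and how does that number depend on the agent's rationality and patience?*

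We answer with matching bounds. The table suppresses constants other than $T$, $\epsilon$ and $H$.

| Result | Error after $T$ updates | Inner loop length |
|---|---|---|
| Chen et al. (2022a) | $O_{\epsilon,H}(T^{-1/2})$ | independent of $T$ |
| Generic inexact acceleration (§1.1) | $O(\epsilon^2H^5/T^2)$ | grows as $\log T$ |
| Theorems 5.5 and 5.6 | $\Theta(\min\{T^{-1/2},\ \epsilon^2H^3\log H/T^2\})$ | $O(H\log(\epsilon H))$ |
| Theorem 6.1 (total reward) | $\min\{T^{-1/2},\ \epsilon H^2/T^2\}$, tight up to $\log(\epsilon H)$ | $O(H\log(\epsilon H))$ |

Three facts drive the upper bound. Convexity forces the design loss to be Lipschitz at every temperature. Nonnegativity of the transition probabilities limits the agent's sensitivity to $\epsilon H^{3/2}\sqrt{\log H}$, below the direct estimate $\epsilon H^2$. Finally, the gradient can be tracked with an error that is quadratic in the movement of the design. For the lower bound we build an MDP that attains this sensitivity. That bound holds even if the designer knows the MDP completely.

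### 1.1. Related work

The closest work is Chen et al. (2022a), whose model we adopt. Later work on bilevel reinforcement learning mostly seeks stationary points of nonconvex losses (Shen et al., 2024; Thoma et al., 2024). For reward design, Yang et al. (2025) obtain an $O(1/T)$ stationarity rate with a fixed inner loop. Zeng et al. (2026) and Saxena et al. (2026) study sample complexity. We know of no earlier lower bound for the convex design problem.

Ji & Liang (2021) give accelerated methods and lower bounds for convex bilevel problems with a strongly convex lower level. A regularized MDP is not convex in the policy. One can still apply the inexact accelerated method of Schmidt et al. (2011), bounding each term of the twice-differentiated Bellman equation separately. This gives the second row of the table.

We borrow several tools.

- The outer step is that of Nesterov (1983), with the damping and velocity estimate of Chambolle & Dossal (2015). Its use on Lipschitz losses follows Lan (2012) and Devolder et al. (2014).
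- The gradient estimator is an adjoint correction (Pierce & Giles, 2000). El Khoury et al. (2026) use a related product-of-errors identity for statistical bilevel problems. Tangent prediction of the lower-level solution appears in Chen et al. (2022b).
- The sensitivity bound combines the inequality of Glaeser (1963) with the total-variance technique of Azar et al. (2013).
- Our adversary is that of Guzmán & Nemirovski (2015). We replace their smoothing by a nested, one-sided variant of the smooth maximum (Azagra, 2013).

### 1.2. Notation

Design vectors carry the Euclidean norm, and value functions carry the supremum norm. Policies and their increments carry $\|\xi\|=\max_s\sum_a|\xi(a|s)|$. Linear maps carry the induced norms. Squares, absolute values and inequalities of vectors are entrywise. The letters $c,C$ and the symbols $O(\cdot)$, $\asymp$ refer to positive absolute constants.

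## 2. Background

Let the state space $\mathcal S$ and action space $\mathcal A$ be finite, and let $\gamma\in[0,1)$ and $\epsilon>0$. The reward $r(\theta)$ and kernel $P(\theta)$ depend on $\theta\in\mathbb R^d$. We work with the scaled action value $q=\epsilon Q$ and put
$$v_q(s)=\log\sum_ae^{q(s,a)},\qquad \pi_q(a|s)=e^{q(s,a)-v_q(s)},\qquad \mathcal T(\theta,q)=\epsilon r(\theta)+\gamma P(\theta)v_q .$$
The maps $q\mapsto v_q$ and $q\mapsto\pi_q$ are $1$-Lipschitz. Hence $\mathcal T(\theta,\cdot)$ is a $\gamma$-contraction. Its fixed point $q^*(\theta)$ gives the regularized optimal policy $\pi^*(\theta)=\pi_{q^*(\theta)}$.

We write $(\Pi_qu)(s)=\sum_a\pi_q(a|s)u(s,a)$ and
$$H=\frac1{1-\gamma},\qquad \beta=2+\epsilon+\log|\mathcal A|,\qquad \Lambda=\beta H^{3/2}\sqrt{\log(2H)}.$$

## 3. Problem Formulation

Given an objective $F(\theta,\pi)$, the regularized design problem is
$$\min_{\theta\in\mathbb R^d}\ l(\theta):=-F(\theta,\pi^*(\theta)). \tag{1}$$
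The design is unconstrained, as it is in the algorithm of Chen et al. (2022a).

We measure effort in *rounds*. In one round a method reads the full tables $r,P,\nabla r,\nabla P$ at one design. It then reads $F$ and its gradient at any one pair $(\theta,\pi)$. Computation is unrestricted, so the method may solve the MDP exactly. An outer iteration of Algorithm 1 of Chen et al. (2022a) is one round, and so is an outer iteration of ours.

## 4. Algorithm

### 4.1. General Framework

Define
$$f(\theta,q)=-F(\theta,\pi_q),\qquad J=\partial_q\mathcal T=\gamma P\Pi_q,\qquad b=\partial_\theta\mathcal T .$$
At $(\theta,q^*(\theta))$, the sensitivity and the adjoint are
$$W^*=(I-J)^{-1}b,\qquad w^*=(I-J^\top)^{-1}\nabla_qf .$$
The implicit function theorem gives $W^*=\partial_\theta q^*$ and $\nabla l=\nabla_\theta f+W^{*\top}\nabla_qf$.

**Algorithm 1.** Input $T,K,\eta,\theta_0$. Set $\theta_{-1}=y_0=\theta_0$, and set $q_0,W_0,w_0$ to zero. For $t=1,\dots,T$:

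1. Put $y_t=\theta_{t-1}+\frac{t-2}{t+3}(\theta_{t-1}-\theta_{t-2})$.
2. Clip $q_{t-1}+W_{t-1}(y_t-y_{t-1})$ entrywise to $[-\beta H,\beta H]$. Apply $\mathcal T(y_t,\cdot)$ to the result $K$ times to get $q_t$.
3. Evaluate $J,b,\nabla f$ at $(y_t,q_t)$. Starting from $W_{t-1},w_{t-1}$, repeat $W\leftarrow b+JW$ and $w\leftarrow\nabla_qf+J^\top w$ for $K$ steps to get $W_t,w_t$.
4. Put $g_t=\nabla_\theta f+W_t^\top\nabla_qf+(b+JW_t-W_t)^\top w_t$ and $\theta_t=y_t-\eta g_t$.

Output $\theta_T$.

**Algorithm details.** The recursions for $q$ and $W$ are those of Chen et al. (2022a). We add momentum, a tangent prediction in step 2, and a residual correction in step 4. An inner step has the same order of cost as theirs and uses no second derivatives.

### 4.2. A Special Case: Total Reward

A common objective is a discounted return minus a design cost $\kappa$:
$$F(\theta,\pi)=\mathbb E\Big[\sum_{i\ge0}\gamma_u^i\,r_u(s_i,a_i;\theta)\ \Big|\ s_0\sim\mathcal D_0,\ \pi,\ P(\theta)\Big]-\kappa(\theta),\qquad |r_u|\le1. \tag{2}$$
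Algorithm 1 applies unchanged. Section 6 shows that it then tolerates a larger step size.

## 5. Convergence Analysis

### 5.1. Convergence of the Inner Loop

**Assumption 5.1** (Continuity). The maps $r,P,F$ are twice differentiable. At all designs and policies, for every unit design direction $e$ and unit policy direction $\xi$, each of the following is at most $1$:
$$|r|,\quad |\partial_er|,\quad |\partial_e^2r|,\quad \sum_{s'}|\partial_eP(s'|s,a)|,\quad \sum_{s'}|\partial_e^2P(s'|s,a)|,$$
$$|\partial_eF|,\quad |\partial_\xi F|,\quad |\partial_e^2F|,\quad |\partial_\xi^2F|,\quad |\partial_e\partial_\xi F|.$$

General constants reduce to $1$ by rescaling $r,\epsilon,\theta$ and $F$. After rescaling, these bounds follow from Assumption A.1 of Chen et al. (2022a), except for the mixed derivative. They do not list that bound, but their inequality (69) needs it when it compares $\nabla_\theta F$ at two policies.

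**Lemma 5.2** (Second-order tracking). *Let Assumption 5.1 hold, let $0<\varsigma\le1$, and let $K\ge CH\log(\beta H/\varsigma)$. Then*
$$\|g_t-\nabla l(y_t)\|\le\varsigma\Big(2^{-t}+\sum_{k=1}^t2^{k-t}\|y_k-y_{k-1}\|^2\Big).$$

The proof is in §A.1. The squares allow a fixed $K$, because damped momentum keeps $\sum_kk\|y_k-y_{k-1}\|^2$ bounded.

### 5.2. Convergence of the Outer Loop

**Assumption 5.3** (Convexity). The loss $l$ is convex and has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$, where $D\ge1$.

**Lemma 5.4** (Regularity). *Under Assumption 5.1, $\|\partial_\theta\pi^*\|\le6\Lambda$ and $\|\nabla^2l\|\le C\Lambda^2$. If Assumption 5.3 also holds, then $\|\nabla l\|\le1$.*

The proof is in §A.2.

**Theorem 5.5** (Convergence of Algorithm 1). *Let Assumptions 5.1 and 5.3 hold, and let $L\ge1$ satisfy $\nabla^2l\preceq LI$. Take*
$$\eta=\max\{1/L,\ DT^{-3/2}\},\qquad K\ge CH\log(\beta HD).$$
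*Then*
$$l(\theta_T)-l(\theta^*)\le80\min\left\{\frac D{\sqrt T},\ \frac{LD^2}{T^2}\right\}.$$
*One may always take $L=C\Lambda^2=C\beta^2H^3\log(2H)$.*

The proof is in §A.3. The bound depends on neither $d$ nor $|\mathcal S|$, and it does not require bounded sublevel sets.

In particular, accuracy $\delta\le1$ costs $O(D^2/\delta^2)$ rounds at every temperature, and $\epsilon$ enters the number of Bellman updates only through $\log\beta$. Thus, as long as the loss remains convex, weakening the regularization has only a logarithmic price.

### 5.3. A Matching Lower Bound

**Theorem 5.6** (Optimality). *Let $\gamma\ge1/2$, $\epsilon\ge1$ and $1\le D\le T^{1/4}$. For every deterministic $T$-round method there is an instance with $|\mathcal A|=2$, $d=T+1$ and $\theta_0=0$, satisfying Assumptions 5.1 and 5.3, on which the output $\hat\theta$ obeys*
$$l(\hat\theta)-l(\theta^*)\ge c\min\left\{\frac D{\sqrt T},\ \frac{\Lambda^2D^2}{T^2}\right\}.$$
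*The loss has compact sublevel sets. The maps $r(\cdot)$ and $P(\cdot)$ depend only on $(T,D,\epsilon,\gamma)$ and may be given to the method in advance.*

The proof is in §A.4. Classical lower bounds do not apply directly. The loss must factor through an objective with unit derivative bounds, and the method may query that objective at policies which no design induces.

## 6. Extensions

### 6.1. A Faster Rate for Total Reward

The objective (2) is analytic in the policy. Together with convexity, this removes a factor of $\epsilon$, up to a logarithm. Put $H_u=1/(1-\gamma_u)$.

**Theorem 6.1.** *Consider objectives of the form (2) satisfying Assumptions 5.1 and 5.3.*

*(a) Theorem 5.5 holds with $L=CH_u\beta H^2\log(H_u\beta H)$.*

*(b) In the parameter range of Theorem 5.6, for any $\gamma_u$, every deterministic $T$-round method has error at least $c\min\{D/\sqrt T,\ \epsilon H^2D^2/T^2\}$ on some such instance with four states and two actions.*

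The proof is in §A.5.

### 6.2. Scope

For fixed $\gamma_u$, a logarithmic gap remains in Theorem 6.1. Both lower bounds concern deterministic methods and count rounds, so we do not claim that $K$ is optimal. Lemma 5.4 uses the assumptions on all of $\mathbb R^d$, and constrained designs may have different rates.

## A. Proofs of Main Results

### A.1. Proof of Lemma 5.2

In this proof $\lesssim$ hides a factor $(\beta H)^{O(1)}$. Adjoint vectors carry the $\ell_1$ norm.

The box $\|q\|\le\beta H$ is invariant under $\mathcal T(\theta,\cdot)$ and contains $q^*(\theta)$. On this box, $\|J\|=\gamma$, $\|b\|\le2\beta H$ and $\|\nabla_qf\|_1\le1$. Induction gives $\|W_t\|\le2\beta H^2$ and $\|w_t\|_1\le H$.

By Assumption 5.1, the maps $J,b,\nabla f$ are $O(\beta H)$-Lipschitz in $(\theta,q)$ on the box. The resolvent identity then shows that
$$\bar W(\theta,q)=(I-J)^{-1}b,\qquad \bar w(\theta,q)=(I-J^\top)^{-1}\nabla_qf$$
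have Lipschitz constants $\lesssim1$. Since $\|\partial_\theta q^*\|\le2\beta H^2$, the same holds for $q^*,W^*,w^*$ as functions of $\theta$.

Put $\Delta_t=\|y_t-y_{t-1}\|$ and
$$A_t=\|q_t-q^*(y_t)\|,\qquad B_t=\|W_t-W^*(y_t)\|+\|w_t-w^*(y_t)\|_1 .$$
Clipping cannot increase the distance to $q^*(y_t)$. Taylor's formula for $q^*$ and contraction therefore give
$$A_t\lesssim\gamma^K(A_{t-1}+B_{t-1}\Delta_t+\Delta_t^2).$$
Step 3 contracts by $\gamma^K$ toward $(\bar W,\bar w)(y_t,q_t)$, whose distance from $(W^*,w^*)(y_t)$ is $\lesssim A_t$. Hence
$$B_t\lesssim\gamma^K(B_{t-1}+\Delta_t)+A_t .$$
Since $A_t^2\le2\beta HA_t$, the quantity $E_t=A_t+B_t^2$ satisfies $E_t\lesssim\gamma^K(E_{t-1}+\Delta_t^2)$.

Let $\bar g_t$ be the expression in step 4 with $J,b,\nabla f$ evaluated at $(y_t,q^*(y_t))$. Then $\|g_t-\bar g_t\|\lesssim A_t$. Substituting $b=(I-J)W^*$ and $\nabla_qf=(I-J^\top)w^*$ gives
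$$\bar g_t-\nabla l(y_t)=(W_t-W^*)^\top(I-J^\top)(w^*-w_t),$$
which has norm at most $2B_t^2$.

Consequently, for some $1\le\Xi\le(\beta H)^{O(1)}$,
$$E_0\le\Xi,\qquad E_t\le\Xi\gamma^K(E_{t-1}+\Delta_t^2),\qquad \|g_t-\nabla l(y_t)\|\le\Xi E_t .$$
Our choice of $K$ ensures $\gamma^K\le e^{-K/H}\le\varsigma/(2\Xi^3)$. Unrolling the recursion proves the claim. □

### A.2. Proof of Lemma 5.4

Fix $\theta$ and a unit vector $e$. Primes denote derivatives along $e$. Write $q,v,\pi,\Pi$ for the optimal quantities, so that $\|q\|,\|v\|\le\beta H$. The matrix $R=(I-J)^{-1}$ is nonnegative and has row sums $H$. We have $q'=Ru$ with $u=\epsilon r'+\gamma P'v$.

**One transition.** Fix $(s,a)$. Let $m$ and $\sigma^2$ be the mean and variance of $v$ under $P(\cdot|s,a)$. For $E\subseteq\mathcal S$ and every real $t$, Taylor's formula gives
$$0\le P(E|s,a;\theta+te)\le P(E)+tP'(E)+t^2/2 .$$
Thus $|P'(E)|\le\sqrt{2P(E)}$. Since $P'$ has total mass zero,
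$$P'v=\int_0^{2\beta H}\big[P'(v-m>x)-P'(v-m<-x)\big]\,dx .$$
The integrand is at most $2\sqrt{P(|v-m|>x)}$ in absolute value. Split the integral at $x=\beta$ and apply Cauchy–Schwarz with weight $1/x$ to the second part. Since $\int_0^\infty xP(|v-m|>x)\,dx=\sigma^2/2$, we get
$$|P'v|\le2\beta+\sigma\sqrt{2\log(2H)}. \tag{3}$$

**First derivative.** Now regard $\sigma$ as a vector indexed by $(s,a)$. From $0\le v-\Pi q\le\log|\mathcal A|$ and $q=\epsilon r+\gamma Pv$ we obtain
$$v^2\le\Pi(q^2)+2\beta H\log|\mathcal A|,\qquad q^2\le(\gamma Pv)^2+2\epsilon\beta H .$$
Therefore
$$\gamma^2\sigma^2\le\gamma P(v^2)-(\gamma Pv)^2\le(J-I)q^2+2\beta^2H .$$
Applying $R$ gives $R(\gamma^2\sigma^2)\le2\beta^2H^2$. By Cauchy–Schwarz, $R(\gamma\sigma)\le\sqrt2\,\beta H^{3/2}$. Together with (3), this yields
$$|q'|\le R|u|\le3\beta H+2\Lambda\le6\Lambda. \tag{4}$$
Hence $\|v'\|\le6\Lambda$ and $\|\pi'\|\le6\Lambda$.

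**Second derivative.** We have $v''=\Pi q''+\Sigma$, where $\Sigma=\Pi(q'^2)-v'^2\ge0$. Thus
$$q''=R\big[\epsilon r''+\gamma P''v+2\gamma P'v'+\gamma P\Sigma\big].$$
The first three terms contribute at most $\beta H+\beta H^2+12H\Lambda=O(\Lambda^2)$. For the last term, use $q'=u+\gamma Pv'$ and Jensen's inequality:
$$0\le\gamma P\Sigma\le J(q'^2)-(\gamma Pv')^2\le(J-I)q'^2+12\Lambda|u| .$$
By (4), $R(\gamma P\Sigma)\le72\Lambda^2$. So $\|q''\|$ and $\|v''\|$ are $O(\Lambda^2)$. Since $\pi''=\pi\cdot((q'-v')^2+q''-v'')$, also $\|\pi''\|=O(\Lambda^2)$. The chain rule gives $|l''|\le(1+\|\pi'\|)^2+\|\pi''\|=O(\Lambda^2)$.

**Lipschitz bound.** Any two policies are at distance at most $2$. Convexity and Assumption 5.1 therefore give, for $t>0$,
$$t\,l'(\theta)\le l(\theta+te)-l(\theta)\le t+2 .$$
Divide by $t$ and let $t\to\infty$. □

### A.3. Proof of Theorem 5.5

Put $\delta=0$ if $\eta=1/L$, and $\delta=2\eta$ otherwise. In both cases $\eta\delta\le2D^2/T^3$, and for all $x,y$,
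$$l(x)\le l(y)+\langle\nabla l(y),x-y\rangle+\frac{\|x-y\|^2}{2\eta}+\delta. \tag{5}$$
In the first case this is smoothness. In the second, Lemma 5.4 bounds the linearization error by $2\|x-y\|\le\|x-y\|^2/(2\eta)+2\eta$.

**An energy inequality.** Define
$$e_t=g_t-\nabla l(y_t),\qquad a_t=\frac{t+3}4,\qquad d_t=\theta_t-\theta_{t-1},$$
$$z_t=\theta_{t-1}+a_td_t-\theta^*,\qquad h_t=2\eta\,(l(\theta_t)-l(\theta^*)).$$
Apply (5) to $(\theta_t,y_t)$ and use convexity. For every $x$,
$$2\eta\,(l(\theta_t)-l(x))\le\|y_t-x\|^2-\|\theta_t-x\|^2+2\eta\|e_t\|\|\theta_t-x\|+2\eta\delta .$$
We use this at two points.

- At $x=(1-a_t^{-1})\theta_{t-1}+a_t^{-1}\theta^*$, we have $a_t(\theta_t-x)=z_t$ and $a_t(y_t-x)=z_{t-1}$.
- At $x=\theta_{t-1}$, we have $a_t(y_t-x)=(a_{t-1}-1)d_{t-1}$.

Multiply both inequalities by $a_t^2$, use convexity in the first, and add. With $\mathcal E_t=2a_t^2h_t+\|z_t\|^2+a_t^2\|d_t\|^2$, the result is
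$$\mathcal E_t\le(2a_t^2-a_t)h_{t-1}+\|z_{t-1}\|^2+(a_{t-1}-1)^2\|d_{t-1}\|^2+4\eta a_t\|e_t\|\sqrt{\mathcal E_t}+4\eta\delta a_t^2 .$$
Note that $2a_t^2-a_t\le2a_{t-1}^2$ and $a_k^2-(a_k-1)^2=(k+1)/2$. So $S_t=\mathcal E_t+\sum_{1\le k<t}\frac{k+1}2\|d_k\|^2$ obeys
$$S_t\le S_{t-1}+\eta(t+3)\|e_t\|\sqrt{S_t}+4\eta\delta a_t^2 .$$
Applying (5) at $y=\theta^*$ gives $h_0\le5D^2$, and hence $S_0\le7D^2$. Also $4\eta\delta\sum_{t=1}^Ta_t^2\le8D^2$. Thus
$$S_t\le15D^2+\eta\sum_{k=1}^t(k+3)\|e_k\|\sqrt{S_k}. \tag{6}$$

**Absorbing the errors.** We prove $S_t\le20D^2$ by induction. Suppose it holds before time $t$. With $\Delta_k$ as in §A.1, we have $\Delta_1=0$ and $\Delta_k\le2\|d_{k-1}\|+\|d_{k-2}\|$ for $k\ge2$. Hence
$$\sum_{k\le t}k\Delta_k^2\le12\sum_{k\le t-1}(k+1)\|d_k\|^2\le24S_{t-1}\le480D^2 .$$
Apply Lemma 5.2 with $\varsigma=1/(5000D^2)$ and sum the geometric series. Since $\eta\le D$,
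$$\eta\sum_{k\le t}(k+3)\|e_k\|\le10\eta\varsigma\Big(1+\sum_{k\le t}k\Delta_k^2\Big)\le D .$$
If $S_t>20D^2$, then (6) gives $S_t\le15D^2+D\sqrt{S_t}$, which forces $S_t<20D^2$. This contradiction completes the induction.

Finally, $2a_T^2h_T\le20D^2$ gives $l(\theta_T)-l(\theta^*)\le80D^2/(\eta T^2)$. This is the stated bound. □

### A.4. Proof of Theorem 5.6

We use $n,\rho,\mu,\nu,U,U_1,\psi,G$ from §B.1 and the smooth clipping functions $\chi_a$ from §B.2. Set
$$\lambda=\min\{\Lambda,\mu^{-1/2}\},\qquad M=\lambda^2\mu\le1,\qquad m=\lceil6\rho\lambda\rceil\le13\sqrt n .$$
We construct an instance whose loss is an absolute constant times $M\psi$.

**The MDP.** Consider the functions
$$g_0=M(U-U_1),\qquad g_{ij}(\theta)=\lambda\theta_i-j\quad(1\le i\le n,\ j\in\mathbb Z,\ |j|\le m).$$
Their gradients and Hessians are $O(\Lambda)$. For the Hessian of $g_0$ this follows from
$$\frac M\nu\le\frac{\Lambda\sqrt\mu}\nu=\frac{\Lambda\log(2n)}{2\sqrt{n\rho}}=O(\Lambda),$$
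because $n\rho\ge\sqrt n/3$. Take the disjoint union of the MDPs that Lemma B.2 provides for these functions. It does not depend on the hidden vectors in $\psi$.

For any policy $\pi$, let $z_0,z_{ij}$ be the values $\zeta(\pi(1|s))$ at the respective decision states. Since $g_0\in[0,2]$, at $\pi=\pi^*(\theta)$ we have
$$z_0=g_0(\theta),\qquad z_{ij}=\chi_{5/2}(\lambda\theta_i-j). \tag{7}$$

**The objective.** Fix a smooth $\omega:\mathbb R\to[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Put $p=\log(2n(2m+1))=O(\log n)$ and
$$X_i=\frac1\lambda\sum_j\chi_{1/2}(z_{ij}),\qquad N_i=\sum_je^{-p\,\omega(z_{ij})},\qquad Z=\frac1n\sum_i\Big(\frac{N_i}5\Big)^p,\qquad \Gamma=1-\omega(Z).$$
The vector $X$ decodes the design from the policy. The factor $\Gamma$ switches the decoder off at policies where it would be too sensitive. Define
$$F(\theta,\pi)=-c_1\big[MU_1(\theta)+z_0+M\,\Gamma\,G(X)\big].$$

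**The induced loss.** Assume (7). For each $i$, at most four indices $j$ have $|z_{ij}|<2$. So $N_i\le4+(2m+1)e^{-p}\le5$, and $\Gamma=1$.

By (9), $X_i=\lambda^{-1}\chi_{m+1/2}(\lambda\theta_i)$. If $\|\theta\|_\infty\le6\rho$, then $X=\theta$. Otherwise $\|X\|_\infty\ge6\rho$, and $G(X)=0=G(\theta)$. In both cases
$$l=c_1M\,(U_1+(U-U_1)+G)=c_1M\psi .$$
Lemma B.1 gives Assumption 5.3 and compact sublevel sets.

**Derivative bounds at all policies.** Differentiate in $z$ along a direction of supremum norm at most $1$. Then $|N_i'|\le CpN_i$ and $|N_i''|\le Cp^2N_i$. Hence $|Z'|\le Cp^2Z$ and $|Z''|\le Cp^4Z$.

Where $Z>2$, the product $\Gamma G(X)$ vanishes locally. Where $Z\le2$, we have $|\Gamma'|\le Cp^2$, $|\Gamma''|\le Cp^4$ and $N_i\le5(2n)^{1/p}<14$. In that region at most $13$ indices $j$ have $|z_{ij}|\le1$ for each $i$. Only these contribute to derivatives of $X_i$, so $\|X'\|_\infty,\|X''\|_\infty\le C/\lambda$.

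By Lemma B.1(i), the first two derivatives of $M\Gamma G(X)$ are therefore at most
$$CM\Big(\rho p^4+\frac{p^2}\lambda+\frac1{\mu\lambda^2}\Big)\le C\big(n^{-1/4}p^4+\sqrt\mu\,p^2+1\big)=O(1).$$
The first two derivatives of $\zeta$ and $U_1$ are also $O(1)$, and the mixed derivative of $F$ is zero. A small absolute constant $c_1$ thus gives Assumption 5.1.

**Information.** The maps $X$ and $\Gamma$ do not depend on the hidden vectors. So any query to $(F,\nabla F)$ can be answered from one query to $(\psi,\nabla\psi)$ at $X$. By Lemma B.1(iii), some instance has error at least
$$\frac{c_1M\rho}2=\frac{c_1}2\min\Big\{\rho,\ \frac{\Lambda^2\rho^2}{4n}\Big\}.$$
Substituting $\rho=D/(3\sqrt n)$ and $n=T+1$ proves the theorem. □

### A.5. Proof of Theorem 6.1

**Part (a).** Fix $\theta$ and a unit vector $e$. For complex $t$ with $|t|<t_0:=1/(2\beta H^2)$, consider the linearized operator
$$\widetilde{\mathcal T}_tq=\epsilon(r+tr')+\gamma(P+tP')v_q$$
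on the set $\mathcal Q=\{q:\|\operatorname{Re}q\|\le\beta H,\ \|\operatorname{Im}q\|\le1\}$.

For $q\in\mathcal Q$, the sum $\sum_ae^{q(s,a)}$ has argument in $[-1,1]$. Its modulus lies between $\cos1$ and $1$ times $\sum_ae^{\operatorname{Re}q(s,a)}$. With the principal logarithm, $v_q$ is therefore holomorphic near $\mathcal Q$, and
$$|\operatorname{Im}v_q|\le1,\qquad |\operatorname{Re}v_q|\le\beta H+\log|\mathcal A|+1,\qquad \|\pi_q\|\le2 .$$
The terms of $\widetilde{\mathcal T}_tq$ containing $t$ have total modulus at most $2\beta H|t|\le1/H$. It follows that $\widetilde{\mathcal T}_t$ maps $\mathcal Q$ into itself.

The iterates of $\widetilde{\mathcal T}_t$ from $0$ are thus holomorphic in $t$ and uniformly bounded. For real $t$ they converge, since the operator contracts real vectors with modulus $\gamma(1+|t|)\le1-1/(2H)$. By Vitali's theorem they converge on the whole disc to a holomorphic $\tilde q(t)\in\mathcal Q$.

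Put $\tilde\pi(t)=\pi_{\tilde q(t)}$ and $h(t)=F(\theta,\tilde\pi(t))$. For real $t$, the residual of $q^*(\theta+te)$ under $\widetilde{\mathcal T}_t$ is at most $\beta Ht^2$. By contraction,
$$|h(t)-F(\theta,\pi^*(\theta+te))|\le2\beta H^2t^2=t^2/t_0. \tag{8}$$
Both $l$ and $F(\cdot,\pi)$ are $1$-Lipschitz, so (8) gives $|h(t)-h(0)|\le3|t|$ for real $t$.

Next let $t$ be complex with $|t|\le t_1:=t_0/(6H_u)$. The Schwarz lemma gives $\|\tilde\pi(t)-\tilde\pi(0)\|\le3|t|/t_0\le1/(2H_u)$. Writing $\tilde\Pi$ for the averaging operator of $\tilde\pi(t)$, the return in (2) extends as
$$\mathcal D_0^\top(I-\gamma_u\tilde\Pi P)^{-1}\tilde\Pi r_u .$$
Here $\gamma_u\|\tilde\Pi\|\le1-1/(2H_u)$, so this expression is holomorphic and bounded by $3H_u$.

Consequently $k(t)=(h(t)-h(0))/t$ is holomorphic on this disc. It is bounded by $N=6H_u/t_1$ on the disc and by $3$ on the real diameter. Let $k_m$ be its Taylor polynomial of degree $m=\lceil\log_2N\rceil$. Cauchy's estimates give $|k-k_m|\le N2^{-m}\le1$ for $|t|\le t_1/2$.

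Bernstein's inequality states that a real polynomial $g$ of degree at most $m$ satisfies $|g'(0)|\le(m/a)\max_{[-a,a]}|g|$. Therefore
$$|h''(0)|=2|k_m'(0)|\le16m/t_1 .$$
By (8), the second derivative of $F(\theta,\pi^*(\theta+te))$ at $0$ differs from $h''(0)$ by at most $2/t_0$. The remaining terms of $l''$ are bounded by $1+12\Lambda=O(\beta H^2)$. Altogether $|l''|\le CH_u\beta H^2\log(H_u\beta H)$.

**Part (b).** Use the notation of §B.1, and put $M=\min\{1,\epsilon H^2\mu\}$ and $g=M(\psi-U_1)$. Then $0\le g\le4$, $\|\nabla g\|\le4$ and $\|\nabla^2g\|\le14\epsilon H^2$. For a small absolute constant $c_2$, define
$$Y=\log\frac{1/2+c_2g}{1/2-c_2g}\in\Big[0,\frac12\Big],\qquad V=\frac H2+\frac Y{\epsilon\gamma}\in\Big[\frac H2,H\Big],\qquad p=\frac{V^{-1}-H^{-1}}\gamma\in[0,1].$$
Since $V\ge H/2$, differentiation gives $\|\nabla p\|,\|\nabla^2p\|\le Cc_2\le1/2$.

The MDP starts at $s_0$, which has reward $0$. Action $1$ leads to $s_1$, and action $0$ leads to an absorbing state with reward $1/2$. State $s_1$ has reward $1$. It moves to an absorbing state with reward $0$ with probability $p(\theta)$, and otherwise stays. Outside $s_0$ the two actions are identical.

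The discounted reward from $s_1$ is $V$, and the entropy bonuses of the two branches cancel. Hence
$$q^*(s_0,1)-q^*(s_0,0)=\epsilon\gamma(V-H/2)=Y,\qquad \pi^*(1|s_0)=\tfrac12+c_2g .$$
Let $r_u(s_0,1)=-1$, let $r_u=0$ elsewhere, and let $\kappa=c_2MU_1$. Then $F=-\pi(1|s_0)-\kappa$ and $l=\frac12+c_2M\psi$, so both assumptions hold.

The objective is known, and each model query can be answered from one query to $(\psi,\nabla\psi)$. Lemma B.1(iii) gives error at least $c_2M\rho/2$, as required. □

## B. Technical Results

### B.1. A Hard Family of Convex Functions

Let $1\le D\le T^{1/4}$, and put
$$n=T+1,\qquad \rho=\frac D{3\sqrt n}\le\frac{n^{-1/4}}3,\qquad \mu=\frac\rho{4n},\qquad \nu=\frac\rho{\log(2n)}\ge\mu .$$
On $\mathbb R^n$ define
$$U(x)=2\nu\log\sum_i\big(e^{x_i/\nu}+e^{-x_i/\nu}\big)-6\rho .$$
Then $2\|x\|_\infty-6\rho\le U(x)\le2\|x\|_\infty-4\rho$. Along directions of supremum norm at most $1$, we have $|U'|\le2$ and $0\le U''\le2/\nu$.

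The Moreau envelope $U_1(x)=\min_y\{U(y)+\frac12\|x-y\|_2^2\}$ is $C^2$, because $(I+\nabla U)^{-1}$ is $C^1$. It satisfies $\|\nabla U_1\|\le2$, $0\preceq\nabla^2U_1\preceq I$ and $0\le U-U_1\le2$.

Let $\phi(z)=\int_0^{\max\{z,0\}}(1-\operatorname{sech}x)\,dx$. This function is convex and $C^2$, with $0\le\phi'\le1$ and $\phi''\le1-\phi'$. The operation $x\oplus y=x+\mu\phi((y-x)/\mu)$ is jointly convex and nondecreasing in each argument. It obeys
$$\max\{x,\,y-2\mu\}\le x\oplus y\le\max\{x,y\}.$$
For a signed permutation $u_1,\dots,u_n$ of the coordinate vectors, define
$$\Phi_n(x)=\langle u_n,x\rangle,\qquad \Phi_k(x)=\langle u_k,x\rangle\oplus\Phi_{k+1}(x),\qquad \psi=U\oplus\Phi_1,\qquad G=\psi-U .$$

**Lemma B.1.**

*(i) We have $0\le G(x)\le\max\{6\rho-\|x\|_\infty,0\}$. Along directions of supremum norm at most $1$, $|\psi'|\le2$, $|G'|\le4$ and $|\psi''|,|G''|\le13/\mu$.*

*(ii) The function $\psi$ is convex and coercive, and its minimizers have Euclidean norm at most $D$.*

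*(iii) Suppose a deterministic procedure makes $T$ queries to $(\psi,\nabla\psi)$ and outputs $\hat\theta$. For some signed permutation, $\psi(\hat\theta)-\min\psi\ge\rho/2$.*

*Proof.* (i) The first claim follows from $0\le G\le\max\{\Phi_1-U,0\}$ and $\Phi_1\le\|x\|_\infty$. For functions $g,h$, put $\alpha=\phi'((h-g)/\mu)$. Then
$$(g\oplus h)'=(1-\alpha)g'+\alpha h',\qquad (g\oplus h)''\le(1-\alpha)\Big(g''+\frac{(h'-g')^2}\mu\Big)+\alpha h'' .$$
Backward induction gives $|\Phi_k'|\le1$ and $0\le\Phi_k''\le4/\mu$. One more application, with $g=U$, gives the bounds on $\psi$. Those on $G$ follow.

(ii) The operation $\oplus$ preserves convexity, and $\psi\ge U$ gives coercivity. At $x=-\rho\sum_ku_k$ we have $\Phi_1\le-\rho$ and $U\le-2\rho$. So $\min\psi\le-\rho$. A minimizer therefore has $U\le-\rho$, hence $\|x\|_\infty\le5\rho/2$ and $\|x\|_2\le D$.

(iii) Treat the output as query number $n$. At the $k$th query $x$, choose $u_k$ on an unused coordinate of largest modulus, with $\langle u_k,x\rangle\ge0$. For $k<n$, every completion of the permutation has $\Phi_{k+1}(x)\le\langle u_k,x\rangle$. Thus $\Phi_k(x)=\langle u_k,x\rangle$ and $\nabla\Phi_k(x)=u_k$. The answer is determined by $u_1,\dots,u_k$, so it is consistent with all later choices. At the output, $\psi(\hat\theta)\ge\langle u_n,\hat\theta\rangle-2n\mu\ge-\rho/2$. □

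### B.2. An MDP of Maximal Sensitivity

Fix a smooth even probability density supported in $[-\frac12,\frac12]$. For $a\ge\frac12$, let $\chi_a$ be its convolution with the clipping map onto $[-a,a]$. Then $\chi_a$ is smooth, odd, nondecreasing and $1$-Lipschitz. It equals $u$ for $|u|\le a-\frac12$, and it equals $a$ for $u\ge a+\frac12$. Moreover,
$$\chi_{1/2}\circ\chi_{5/2}=\chi_{1/2},\qquad \sum_{|j|\le m}\chi_{1/2}(u-j)=\chi_{m+1/2}(u). \tag{9}$$
The second identity holds for the clipping maps, and convolution preserves it.

**Lemma B.2.** *Let $\gamma\ge1/2$, $\epsilon\ge1$ and $|\mathcal A|=2$. Let $g$ be $C^2$ with $\|\nabla g\|,\|\nabla^2g\|\le C_1\Lambda$. There are a finite MDP whose $r$ and $P$ satisfy Assumption 5.1, a decision state $s$, and a smooth $\zeta:\mathbb R\to\mathbb R$, such that*
$$\zeta\big(\pi^*(\theta)(1|s)\big)=\chi_{5/2}(g(\theta))\quad\text{for all }\theta .$$
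*The derivatives $\zeta'$ and $\zeta''$ are bounded in terms of $C_1$ alone.*

*Proof.* **A walk on a circle.** Put $\ell=\lceil\log_4H\rceil\asymp\log(2H)$. Choose an angle $\alpha$ between $\frac14(H\ell)^{-1/2}$ and $\frac12(H\ell)^{-1/2}$ that is a rational multiple of a full turn. Then $2^\ell\alpha\le1$.

The states of the walk are the finitely many multiples of $\alpha$ on the circle, and the reward at angle $x$ is $\sin x$. Given a real parameter $t$, under either action the walk moves by $\pm2^j\alpha$ with probability
$$4^{-j}\Big(1\pm\tfrac12\chi_{3/2}(2^jt)\Big),\qquad j=1,\dots,\ell,$$
and otherwise stays.

These numbers are nonnegative. Their sum is at most $2/3$ and does not depend on $t$. Their first derivatives have total absolute value at most $1$. Their second derivatives have total absolute value $O(1)$, because scale $j$ contributes only when $1<2^j|t|<2$, and these ranges are disjoint.

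The discounted reward from angle $0$ is
$$\operatorname{Im}\frac1{1-\gamma\,\mathbb Ee^{\mathrm i\cdot\text{step}}}=\frac{B(t)}{A^2+B(t)^2},$$
where
$$A=\frac1H+2\gamma\sum_j4^{-j}\big(1-\cos(2^j\alpha)\big),\qquad B(t)=\gamma\sum_j4^{-j}\chi_{3/2}(2^jt)\sin(2^j\alpha).$$
We have $1/H\le A\le1/H+\ell\alpha^2\le5/(4H)\le1$. The function $B$ is odd, nondecreasing and bounded by $1$. It is linear for $|t|\le2^{-\ell}$, with slope $B'(0)\asymp\ell\alpha\asymp\sqrt{\ell/H}$.

**The decision state.** At $s$ the reward is zero. Action $1$ enters the walk at angle $0$, and action $0$ enters an absorbing state with reward zero. Set
$$t=\tau g(\theta),\qquad \tau=\frac{c_0A^2}{\epsilon\gamma B'(0)}\asymp\frac{c_0}\Lambda .$$
Take $c_0\le1/16$ small enough in terms of $C_1$. Then the chain rule gives the bounds on $P$ in Assumption 5.1, and $4\tau\le2^{-\ell}$.

The entropy bonuses of the two branches are equal. So the log-odds of action $1$ at $s$ are $\Psi(g(\theta))$, where
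$$\Psi(u)=\frac{\epsilon\gamma B(\tau u)}{A^2+B(\tau u)^2}.$$
For $|u|\le4$ this equals $c_0u/(1+\vartheta^2u^2)$, with $\vartheta=c_0A/(\epsilon\gamma)\le2c_0$. Hence on $[-4,4]$ the probability $S=1/(1+e^{-\Psi})$ satisfies $S'\asymp c_0$ and $|S''|=O(1)$.

For $u\ge4$ we have $B(\tau u)\in[B(4\tau),1]$. The map $x\mapsto x/(A^2+x^2)$ is unimodal on $x>0$, so
$$\Psi(u)\ge\min\Big\{\Psi(4),\ \frac{\epsilon\gamma}{A^2+1}\Big\}=\Psi(4).$$
The last equality uses $\Psi(4)\le4c_0\le1/4$. By symmetry, $\Psi(u)\le\Psi(-4)$ for $u\le-4$.

Define $\zeta=\chi_{5/2}\circ(S|_{[-4,4]})^{-1}$ on $[S(-4),S(4)]$, and extend it by the constants $\pm5/2$. Since $\chi_{5/2}$ is constant for $u\ge3$ and for $u\le-3$, this extension is smooth. It has the required identity and derivative bounds. □
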